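# Product Assignment in Flexible Multilines with Nearly Identical Products: Additive Error $O(\sqrt N)$ Is Attainable and $N^{1/2-\varepsilon}$ Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This study asks how much can be gained over sequential assignment in the multiline design problem with no demand splitting. We consider $N$ products whose processing times and demands lie in two fixed bounded intervals of positive numbers. We show that the best sequential design costs only $O(\sqrt N)$ more than the optimum. Our main result is that, unless P = NP, no polynomial time algorithm can estimate the optimum to within $N^{1/2-\varepsilon}$, for any $\varepsilon>0$. This holds for every fixed line cost and positive machine cost, and however narrow the intervals are, although sequential assignment is exact when either interval is a single point. Under the Exponential Time Hypothesis, the $O(\sqrt N)$ guarantee can be improved by at most a polylogarithmic factor. For zero line cost, we also construct instances on which the heuristic of Palekar and Raman attains the leading constant of our upper bound, and instances on which three of their lower bounds miss the optimum by order $\sqrt N$.

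---

We begin by recalling the system studied by Palekar and Raman (1993). A facility makes $N$ products on lines of identical flexible machines, and each product must be made on a single line. A line runs at the longest processing time among its products, and it needs enough whole machines to meet their demands at that pace. Both lines and machines carry fixed costs, whose total is to be minimized.

Palekar and Raman prove that this problem is strongly NP-complete. Their heuristic starts from the best *sequential* design, in which each line receives products that are consecutive in the order of processing times. It then tries to recover unused capacity by moving products to slower lines. We determine how far any polynomial time method can improve on this starting point when processing times and demands are drawn from fixed ranges.

The paper is arranged as follows. The main theorem is stated in §1. In §2, we introduce a problem of moving signed lots along a line and show that it is hard even when the lots are divisible. In §3, we convert this into a lower bound on the error of every polynomial time algorithm. In §4, we prove the corresponding upper bound for sequential assignment. Worst-case examples for the procedures of Palekar and Raman are given in §5, and §6 concludes.

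## 1 Introduction

We index the products so that $p_1\ge\dots\ge p_N$, and use the following notation.

- $p_j,\ d_j$ = processing time and per period demand of product $j$
- $A$ = time available per period on a machine
- $F_1,\ F_2$ = fixed cost of a line and of a machine
- $W=\sum_j p_jd_j/A$, the total workload
- $\Lambda=\ln(p_1/p_N)$, the spread of the processing times

The design problem asks for a partition $\Pi$ of the products that solves

**FMD2**

$$\text{Minimize}\quad Z=\sum_{S\in\Pi}\left(F_1+F_2\left\lceil \frac{\max_{j\in S}p_j\,\sum_{j\in S}d_j}{A}\right\rceil\right).\tag{1}$$

Let $Z^*$ be the optimal value. Let $Z^S$ be the least cost of a sequential design, which dynamic programming finds in $O(N^2)$ steps. Let $LB1$ be the optimal value when the ceilings in (1) are removed. Then $LB1\le Z^*\le Z^S$.

**Remark 1.** *If all processing times are equal, or if all demands are equal, then $Z^S=Z^*$.*

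In the first case, one line is optimal. In the second, list the lines of any design from slowest to fastest and refill them in product order, keeping their cardinalities. No cycle time increases.

The following result shows that an arbitrarily small variation in both parameters changes the situation.

**Theorem 1.** *Fix rational numbers $F_1\ge0$, $F_2>0$, $A>0$, and closed bounded intervals $\mathcal P,\mathcal D\subset(0,\infty)$ of positive length. Consider the instances of* **FMD2** *with rational $p_j\in\mathcal P$ and $d_j\in\mathcal D$, the products being listed individually.*

*i) On these instances, $Z^S-LB1=O(\sqrt N)$.*

*ii) Let $C,\varepsilon>0$. Unless P = NP, no polynomial time algorithm computes a number within $CN^{1/2-\varepsilon}$ of $Z^*$ on all of them.*

*iii) There is an absolute constant $\kappa$ such that, under the Exponential Time Hypothesis, no polynomial time algorithm computes a number within $O(\sqrt N/(\log N)^{\kappa})$ of $Z^*$ on all of them.*

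Parts ii) and iii) apply to heuristics and to lower bounding procedures alike. The intervals may be chosen so that each product needs an arbitrarily small fraction of a machine. Since $Z^*=\Theta(N)$ on these instances, $N$ can be replaced by $Z^*$ in the bounds. We use the Exponential Time Hypothesis (Impagliazzo and Paturi 2001) only through its consequence that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

The closest earlier result is the NP-completeness theorem of Palekar and Raman. It concerns exact solution, and its processing times range from 1 to an unbounded value. We know of no published additive guarantee for **FMD2**. If each line is limited to one machine, the problem becomes bin packing with fragile objects, for which Bansal, Liu and Sankar (2009) give a 2-approximation. Ordinary bin packing behaves quite differently from **FMD2**. Additive error $O(\log \mathrm{OPT})$ is attainable there (Hoberg and Rothvoss 2017), and the recent hardness results for it (OpenAI 2026; Doron-Arad 2026) concern errors below that level.

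A standard way to prove additive hardness is to take many copies of a hard instance (Garey and Johnson 1979). The difficulty here is that $K$ copies must share the interval $\mathcal P$, so a product can move to a neighboring copy at a cost of only $O(1/K)$ machines. An obstruction caused by a few indivisible products may therefore be cheap to remove. We need an obstruction that survives when products are plentiful enough to behave like a fluid.

## 2 Problem Representation

Suppose that every product needs almost exactly one machine. The number of machines on a line is then the number of its products plus the sum of their small deviations, rounded up. The deviations can have either sign. Moving a group of products to a slower line carries its deviation along, at a cost proportional to the size of the group and to the change in cycle time. This suggests the following *transfer problem*.

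An instance consists of a modulus $B$, a budget $\tau$, a finite set $X$ of positive integer *sites*, and a set of *lots*. Lot $i$ has a home $h_i\in X$, a nonzero integer size $c_i$, and a positive integer mass $m_i$. A *plan* $f$ sends a fraction $f_{ix}\ge0$ of lot $i$ to each site $x\ge h_i$, with $\sum_xf_{ix}=1$. The net size at $x$ and the cost of the plan are

$$Q_x(f)=\sum_i c_if_{ix},\qquad T(f)=\sum_{i,x}m_i(x-h_i)f_{ix}.$$

The plan is *balanced* if every $Q_x(f)$ is a multiple of $B$.

With positive sizes only, this model is close to multi-item lot-sizing with joint set-ups. Anily, Tzur and Wolsey (2009) solve that problem in polynomial time under nonspeculative, ordered storage costs. Our reduction makes essential use of both signs.

We start from 3-PARTITION. The data are integers $s_1,\dots,s_{3q}$ with $q\ge2$, $B/4<s_i<B/2$ and $\sum_is_i=qB$. The question is whether they can be divided into $q$ groups of sum $B$. This is NP-complete even with unary data (Garey and Johnson 1979), and we assume unary data throughout. Note that $B\ge3$.

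**Proposition 1.** *From an instance of 3-PARTITION one can construct in polynomial time a transfer problem with polynomially bounded integer data, in which $\tau>0$ and $\sum_ic_i$ is a multiple of $B$, such that the following hold.*

*i) If 3-PARTITION has a solution, there is a balanced plan $f$ with $T(f)=\tau$ in which every $m_if_{ix}$ is an integer.*

*ii) Otherwise, for every plan $f$ and all integers $n_x$,*

$$T(f)+(\tau+1)\sum_{x}\bigl|Q_x(f)-Bn_x\bigr|\ \ge\ \tau+1.\tag{2}$$

The proof occupies the rest of this section.

### 2.1 Exact Orientations

Consider a graph with edge weights $w_e$ and vertex targets $\theta_v$. An orientation is *exact* if the edges entering each vertex $v$ have total weight $\theta_v$. The hardness of such problems on planar graphs is known (see Bodlaender and Szilágyi 2024). The device of turning crossings into vertices is from Didimo, Liotta and Patrignani (2019) and Jansen et al. (2023). We give the short proof because we need the weights in a particular range.

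**Lemma 1.** *One can construct in polynomial time a connected plane graph $(V,E)$, with integer weights $B/4<w_e<B/2$ and positive integer targets satisfying $\sum_v\theta_v=\sum_ew_e$, that has an exact orientation if and only if 3-PARTITION has a solution.*

PROOF: Place $3q$ item vertices on one horizontal line and $q$ group vertices on another. Join every item to every group by a straight segment. By placing the group vertices one at a time and avoiding polynomially many positions, we ensure that no three segments share an interior point. Make each crossing a vertex.

Every piece of a segment from item $i$ has weight $s_i$. Item $i$ has target $(q-1)s_i$, and each group has target $B$. A crossing of segments with weights $s$ and $s'$ has target $s+s'$. The targets sum to the total weight.

Given a solution of 3-PARTITION, direct each segment from an item to its own group toward the group, and every other segment toward its item. This orientation is exact.

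Conversely, take an exact orientation, fix a value $s$, and let $k$ items have size $s$. Each of these items receives $q-1$ edges of weight $s$. Each crossing receives exactly half of its incident edges of weight $s$. This is clear when its two weights are equal. When they differ, the only submultiset of $\{s,s,s',s'\}$ with sum $s+s'$ is $\{s,s'\}$.

The number of edges of weight $s$ is $qk$ plus half the number of their incidences with crossings. Hence the groups receive exactly $k$ edges of weight $s$. As this holds for every $s$, the weights received by the groups solve 3-PARTITION. □

### 2.2 Blocks and Prices

A *half-edge* is an incident pair $(v,e)$, and there are $L=2|E|$ of them. The half-edges at a vertex form a *vertex block*. The two half-edges of an edge form an *edge block*. Two sets of integers *cross* if there are $l_1<l_2<l_3<l_4$ with $l_1,l_3$ in one set and $l_2,l_4$ in the other.

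**Lemma 2.** *The half-edges can be numbered $1,\dots,L$ in polynomial time so that no two blocks of the same kind cross.*

PROOF: Walk along a simple closed curve drawn tightly around a rooted spanning tree, starting at the root. On crossing a non-tree edge $e$ next to $v$, list $(v,e)$. On first passing along a tree edge $e$ from a parent $u$ to a child $v$, list $(u,e)$ and then $(v,e)$.

The block of a tree edge is a consecutive pair, so it crosses nothing. The non-tree edges give disjoint arcs outside the curve, so their blocks do not cross each other. Finally, the half-edges at the vertices of the subtree rooted at $v$ form an interval of the list. Of any two vertices, one lies outside the subtree of the other, so their blocks do not cross. □

The *span* of a block $C$ is $[\min C,\max C]$. Let $\mathcal A(C)$ be the set of blocks of the same kind whose spans contain the span of $C$, including $C$ itself. By Lemma 2, for any $l\in C$, the set $\mathcal A(C)$ consists of exactly those blocks of that kind whose spans contain $l$. Distinct blocks have distinct sets $\mathcal A(C)$.

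Put $H=B^2L$. Half-edge $l$ is given the pair of sites $x_l=Hl$ and $x_l'=Hl+1$, and $X$ consists of these $2L$ sites. The *price* of block $C$ is the affine function

$$\rho_C(x)=\sum_{C'\in\mathcal A(C)}\bigl(x-H\max C'-2\bigr).$$

Its slope is $|\mathcal A(C)|$, and $|\rho_C(x)|\le HL^2$ on $X$.

**Lemma 3.** *Let $l\in C$, and let $\hat C\ne C$ be a block of the same kind with $\min\hat C\le l$. Then $\rho_{\hat C}(x)\ge\rho_C(x)+1$ for $x\in\{x_l,x_l'\}$.*

PROOF: Both sums range over blocks $C'$ with $\min C'\le l$. The term of such a block is at most $-1$ if $\max C'\ge l$, that is, if $C'\in\mathcal A(C)$. Otherwise it is at least $1$. Thus $\rho_C(x)$ is the sum of all the negative terms, and any other selection of terms has a sum larger by at least 1. □

### 2.3 The Lots

Let $e(l)$ and $v(l)$ be the blocks containing $l$, and let $w_l$ be the weight of its edge. Define

$$\alpha_l=(B-2w_l)\,\rho_{e(l)}(x_l'),\qquad \nu_l=w_l\bigl(\rho_{v(l)}(x_l)+\rho_{v(l)}(x_l')\bigr),$$

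$$J=2BHL^3,\qquad U=BJ,\qquad \tau_0=\sum_e(4w_e-B).$$

There are three kinds of lots.

i) Each block $C$ has a *block lot*. Its size $c_C$ is $B-2w_e$ for an edge $e$, and $-2\theta_v$ for a vertex $v$. Its home is $x_{\min C}$ and its mass is $|c_C|\,|\mathcal A(C)|$.

ii) Each half-edge $l$ has a *shuttle lot* with size $w_l$, home $x_l$ and mass $U(4w_l-B)+\nu_l-\alpha_l$.

iii) Each half-edge $l$ has a *fixed lot* with size $w_l$, home $x_l'$ and mass $w_l(\tau+1)$.

The budget is

$$\tau=U\tau_0+\sum_l\nu_l-\sum_C|c_C|\,\rho_C(x_{\min C}).\tag{3}$$

Because $\sum_v\theta_v=\sum_ew_e$, both $\sum_C|c_C|$ and the signed sum of all lot sizes equal $B|E|$. The bound on the prices then gives

$$\sum_l|\nu_l-\alpha_l|\le J,\qquad |\tau-U\tau_0|\le J-1.\tag{4}$$

Since $1\le\tau_0\le BL/2$, we have $0<\tau<UBL$. Every shuttle mass is at least $U-J\ge U/2$. All data are polynomially bounded.

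### 2.4 Proof of Proposition 1

Regard lot $i$ as $|c_i|$ *tokens* that carry the sign of $c_i$. A plan is *integral* if it does not divide any token. Consider a balanced integral plan with $T<\tau+1$.

Moving a fixed token costs at least $\tau+1$. Moving a shuttle token beyond its own pair of sites costs at least $HU/B=UBL\ge\tau+1$. Hence neither occurs.

Let $y_l$ shuttle tokens move from $x_l$ to $x_l'$, and let $g_l$ block tokens end at these two sites. Dropping the subscript $l$, balance requires at least $w-y$ block tokens at $x$. It requires at least $\min\{w+y,\,B-w-y\}$ of them at $x'$. Hence $g\ge\min\{2w,\,B-2y\}$, and

$$\sigma:=g+\frac{y(4w-B)}{w}-2w\ \ge\ \min\left\{\frac{y(4w-B)}{w},\ \frac{(w-y)(B-2w)}{w}\right\}\ \ge\ 0.\tag{5}$$

Summing the definition of $\sigma_l$ and using $\sum_lg_l=B|E|$, we obtain

$$\sum_l \frac{y_l(4w_l-B)}{w_l}=\tau_0+\sum_l\sigma_l .$$

The shuttle tokens therefore cost

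$$U\tau_0+U\sum_l\sigma_l+\sum_l\frac{y_l}{w_l}(\nu_l-\alpha_l).\tag{6}$$

Each $\sigma_l$ is a multiple of $1/w_l$, and $1/w_l>2/B$. If some $\sigma_l$ were positive, then (4) and (6) would give $T\ge U\tau_0+2J-J\ge\tau+1$. Hence every $\sigma_l=0$. By (5), this forces $z_l:=y_l/w_l\in\{0,1\}$, and each pair of sites is in one of two states.

*Case I:* $z_l=0$. Then $g_l=2w_l$, and each site receives $w_l$ block tokens. Since $2w_l<B$, balance requires all of them to be negative, so they are vertex tokens.

*Case II:* $z_l=1$. Then $g_l=B-2w_l$, and all these tokens end at $x_l'$. Since $4w_l>B$, balance requires all of them to be positive, so they are edge tokens.

Moving a token of block $C$ to $x$ costs $\rho_C(x)-\rho_C(x_{\min C})$. Call the token *stray* if it ends at a pair $l\notin C$. By Lemma 3, the block tokens cost at least

$$\sum_l\bigl(z_l\alpha_l+(1-z_l)\nu_l\bigr)-\sum_C|c_C|\rho_C(x_{\min C})+(\text{number of strays}),\tag{7}$$

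with equality when there are no strays. On adding (6) and (7), the terms in $z_l$ cancel, and

$$T\ge\tau+(\text{number of strays}).$$

So there are no strays. The lot of each edge then serves exactly one of its two half-edges. Direct the edge toward the endpoint whose half-edge has $z_l=0$. The lot of vertex $v$ is used up by its half-edges with $z_l=0$, so their weights sum to $\theta_v$. The orientation is exact, and 3-PARTITION has a solution.

Conversely, an exact orientation determines $z$ in the same way, and hence a balanced integral plan with no strays. By (6) and (7), its cost is $\tau$. It divides only block lots, whose masses are multiples of their sizes. This proves i).

For ii), suppose that 3-PARTITION has no solution. We have shown that every balanced integral plan costs at least $\tau+1$. Fix the $n_x$ and put $u_{ix}=|c_i|f_{ix}$. Minimizing the left side of (2) is a linear program in nonnegative variables with constraints

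$$\sum_xu_{ix}=|c_i|,\qquad \sum_i\operatorname{sgn}(c_i)\,u_{ix}-e_x^++e_x^-=Bn_x ,$$

and objective $T+(\tau+1)\sum_x(e_x^++e_x^-)$.

Multiply the row of lot $i$ by $-\operatorname{sgn}(c_i)$. Every column then has at most one $+1$ and at most one $-1$. The matrix is thus totally unimodular, and there is an integral optimal solution. In this solution, either some $e_x^\pm\ge1$ or the plan is balanced. In both cases its value is at least $\tau+1$. □

## 3 A Lower Bound on the Error of Any Algorithm

Fix the data of Theorem 1. Choose rational $p_0,d_0$ and $\gamma\in(0,1)$ such that

$$p_0[1-\gamma,1+\gamma]\subset\mathcal P,\qquad d_0[1-\gamma,1+\gamma]\subset\mathcal D.$$

Write $p_0d_0/A=a/r$ in lowest terms. In this section, processing times are measured in units of $p_0$, and demands in units of $d_0/a$.

On a line with cycle time $p$, product $j$ has *load* $pd_j$ and *excess* $pd_j-a$. A line with total load $Y$ needs $\lceil Y/r\rceil$ machines. The *gain* of a product is its load on its line minus $p_jd_j$, and it is never negative.

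**Proposition 2.** *Given an instance of 3-PARTITION of length $s$ and an integer $K\ge1$, one can construct, in time polynomial in $s$ and $K$, a number $Z_0$ and an instance of the kind considered in Theorem 1 such that*

*i) $Z^*\le KZ_0$ if 3-PARTITION has a solution, and*

*ii) $Z^*\ge KZ_0+F_2K/(2r)$ otherwise.*

*Moreover, $K\le N\le RK^2$, where $R=O(s^t)$ does not depend on $K$, and $t$ is an absolute constant.*

### 3.1 Construction

Take the transfer problem of Proposition 1. Let $c=\sum_i|c_i|$, $n_0=\sum_ic_i/B$ and $D=\max X$. Put

$$\beta=\frac1{10B(\tau+1)^2},\qquad \Gamma=4\left\lceil c+2+\frac{r|X|F_1}{F_2}\right\rceil,\qquad \delta=\frac{\gamma}{8K},$$

$$M_0=\left\lceil\frac{20\,r\,c\,|X|\,\Gamma}{\beta\delta}\right\rceil,\qquad M=20DM_0,\qquad \eta=\frac{\beta}{aM}.$$

Note that $\beta(\tau+1)\le1/20$.

We make $K$ copies. Site $x$ of copy $k$ is given the processing time

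$$p_{kx}=\bigl(1+4\delta(k-1)\bigr)(1+\eta x).$$

A product of copy $k$ is specified by a home $h\in X$ and a *home excess* $e$. Its processing time is $p_{kh}$ and its demand is $(a+e)/p_{kh}$. Each copy contains the following products.

i) For each lot $i$, there are $Mm_i$ *lot products* with home $h_i$ and home excess $c_i/(BMm_i)$.

ii) There are $M_0$ *credit products* with home $\min X$ and home excess $-\beta(\tau+\frac12)/M_0$.

iii) At each site, there are $M\lceil3\Gamma/\beta\rceil$ *anchors* with home excess 0.

Add fewer than $r$ anchors at $\min X$ so that the number $N_0$ of products in a copy satisfies $aN_0+n_0\equiv0\pmod r$. This is possible because $a$ and $r$ are coprime. Set

$$Z_0=F_1|X|+F_2\,\frac{aN_0+n_0}{r}.$$

Both $M_0$ and $M$ are at most $K$ times a polynomial in $s$, and the parameters $\beta$, $\Gamma$, $m_i$ do not depend on $K$. This gives the stated bound on $N=KN_0$.

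Every $|e|$ and every $\eta x$ is at most

$$\psi:=\frac{c}{M_0}\le\frac{\beta\delta}{20\Gamma}.\tag{8}$$

Consequently, processing times lie in $[1,1+\gamma]$ and demands in $a[1-\gamma,1+\gamma]$, as required.

For $k'>k$, we have $p_{k'x}/p_{kh}\ge(1+2\delta)/(1+\psi)\ge1+3\delta/2$. Call a line with cycle time $p_{kx}$ a line $(k,x)$. A product of copy $k$ with home $h$ thus has only two kinds of placement.

**(P1)** On a line $(k,x)$ with $x\ge h$, its gain is

$$\frac{\beta(x-h)}{M}\cdot\frac{1+e/a}{1+\eta h}.$$

By (8), the second factor lies between $1-\beta$ and $1+\beta$.

**(P2)** On a line of a later copy, its gain is at least $(a-\psi)\,3\delta/2\ge\delta$. Its excess there is at least $\delta-\psi>0$.

### 3.2 Solvable Instances

Let $f$ be the plan of Proposition 1 i), and put $n_x=Q_x(f)/B$. In each copy, open one line at each site and leave the anchors at home. Put $Mm_if_{ix}$ products of lot $i$ on the line at $x$.

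The home excesses of these products sum to the integer $n_x$. Let $G_x$ be their total gain. Then $G_{\min X}=0$, and by (P1),

$$\sum_xG_x\le(1+\beta)\beta\tau\le\beta(\tau+0.05).$$

On any line of its own copy, a credit product gains at most $2\beta D/M=\beta/(10M_0)$. Its excess there is therefore at most $-\omega$, where $\omega=\beta(\tau+0.4)/M_0$.

Give each site $x\neq\min X$ the least number of credit products that is at least $G_x/\omega$ and makes $aN_x+n_x$ a multiple of $r$. Here $N_x$ is the resulting number of products on the line. This uses at most

$$M_0\,\frac{\tau+0.05}{\tau+0.4}+r|X|\le M_0$$

credit products, since $M_0\ge3r|X|(\tau+1)$. Leave the remaining ones at $\min X$. By the choice of $N_0$, the number $aN_x+n_x$ is a multiple of $r$ at that site as well.

The line at $x$ now has load at most $aN_x+n_x$, so $(aN_x+n_x)/r$ machines suffice. Each copy costs at most $Z_0$, which proves Proposition 2 i).

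### 3.3 Unsolvable Instances

Suppose that 3-PARTITION has no solution, and take an optimal design. Merging lines with equal cycle times does not increase the cost, so we may assume that there is at most one line $(k,x)$.

Let $n_{kx}$ be the total excess on this line, rounded up, or 0 if the line is absent. Put $n_k=\sum_xn_{kx}$. If the line has $N_{kx}$ products, then $r$ times its number of machines is an integer no smaller than its load. It therefore has at least $(aN_{kx}+n_{kx})/r$ machines.

Call copy $k$ *quiet* if the total gain of its products, wherever they are placed, is at most $\Gamma$.

**Lemma 4.** *A quiet copy $k$ has all of its $|X|$ lines, and $n_k\ge n_0+1$.*

PROOF: If line $(k,x)$ were absent, each anchor of that site would gain at least $\beta/(2M)$, by (P1) and (P2). Together they would gain more than $\Gamma$. Hence all the lines are present.

Suppose that $n_k\le n_0$. By (P2), at most $\Gamma/\delta$ products of copy $k$ are *exported* to later copies. By (8), their home excesses have total absolute value at most $\beta/20$.

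Define a plan $f$ by letting $f_{ix}$ be the fraction of the products of lot $i$ of this copy that are on line $(k,x)$. Exported products are counted as if they were at home. Let $G_x$ be the total gain of this copy's lot products on line $(k,x)$. Let $b_x$ be the sum of the absolute home excesses of two groups of products of this copy: the credit products on that line, and the exported lot products with home $x$.

Anchors, and products of other copies, have nonnegative excess on the line. Hence

$$n_{kx}\ \ge\ Q_x(f)/B+G_x-b_x,\tag{9}$$

where

$$\sum_xG_x\ge(1-\beta)\beta\,T(f),\qquad \sum_xb_x\le\beta(\tau+0.55).$$

Sum (9) over $x$, and use $\sum_xQ_x(f)/B=n_0\ge n_k$. This gives $(1-\beta)T(f)\le\tau+0.55$, and therefore $T(f)\le\tau+0.6$.

By (9), we also have $Q_x(f)/B-n_{kx}\le b_x$. These differences have a nonnegative sum, so their absolute values sum to at most $2\sum_xb_x\le2\beta(\tau+1)$. The left side of (2), with $n_x=n_{kx}$, is then at most

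$$\tau+0.6+2B\beta(\tau+1)^2=\tau+0.8 .$$

This contradicts Proposition 1 ii). □

Let $K'$ copies fail to be quiet. Counting lines and machines gives

$$Z^*-KZ_0\ \ge\ \frac{F_2}{r}\,S,\qquad S:=\sum_k(n_k-n_0)-K'\,\frac{r|X|F_1}{F_2}.$$

We bound $S$ in two ways.

First, negative excess on the lines of a copy comes only from its own products, and it totals at most $c/B+1$ in absolute value. Since $n_0\le c/B$, every copy has $n_k-n_0\ge-(c+1)$. Together with Lemma 4, this gives

$$S\ \ge\ K-K'\Gamma/4.\tag{10}$$

Second, the home excesses of a copy sum to $n_0-\beta(\tau+\frac12)\ge n_0-1$, and the total gain in the design is at least $K'\Gamma$. Hence $\sum_kn_k\ge K(n_0-1)+K'\Gamma$, and

$$S\ \ge\ 3K'\Gamma/4-K.\tag{11}$$

Adding three times (10) to (11) yields $S\ge K/2$. This completes the proof of Proposition 2. □

### 3.4 Proof of Theorem 1 ii) and iii)

By Proposition 2, an estimate of $Z^*$ with error less than $F_2K/(4r)$ decides 3-PARTITION.

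For ii), assume without loss of generality that $\varepsilon<1/2$. Choose $K$, polynomially bounded in $s$, with $K^{2\varepsilon}>4rC\sqrt R/F_2$. Then

$$CN^{1/2-\varepsilon}\le C\sqrt R\,K^{1-2\varepsilon}<F_2K/(4r).$$

The algorithm would therefore solve 3-PARTITION in polynomial time.

For iii), a 3-SAT formula with $n$ variables and no repeated clauses reduces to a unary 3-PARTITION instance of length polynomial in $n$. Thus $R=O(n^{t'})$ for an absolute constant $t'$. Take $\kappa=t'+1$ and $K=2^{\lceil\sqrt n\rceil}$. Since $\log_2N\ge\sqrt n$, the error of the algorithm is

$$O\bigl(\sqrt R\,K/n^{\kappa/2}\bigr)=O(K/\sqrt n).$$

This is less than $F_2K/(4r)$ for large $n$. The formula would be decided in time $2^{O(\sqrt n)}$. □

## 4 The Error of Sequential Assignment

The next bound holds for every instance of **FMD2**. Its proof uses the standard device of a randomly shifted geometric grid.

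**Proposition 3.**

$$Z^S-LB1\ \le\ F_2\left(\sqrt{\frac{2\Lambda W F_2}{F_1+F_2}}+\Lambda+1\right).$$

PROOF: If $\Lambda=0$, a single line gives the result, so assume that $\Lambda>0$. For a sequential partition $\Pi$, let $W+E(\Pi)$ be the number of machines it needs when the ceilings in (1) are removed. Define

$$\Phi(t)=\min_\Pi\,\bigl(t\,|\Pi|+E(\Pi)\bigr),$$

and take $t=1+F_1/F_2$.

The value $LB1$ is attained by a sequential partition (Palekar and Raman 1993, Proposition 1). Hence $LB1=F_2\bigl(W+\Phi(t-1)\bigr)$. Rounding up costs less than one machine per line, so $Z^S\le F_2\bigl(W+\Phi(t)\bigr)$. Since $E(\Pi)\ge0$, we have $\Phi(t-1)\ge\frac{t-1}{t}\Phi(t)$. Therefore

$$Z^S-LB1\le F_2\,\Phi(t)/t.\tag{12}$$

Put $u=\sqrt{2t\Lambda/W}$ and $h=\ln(1+u)$. Cut the axis of $\ln p$ by a grid of step $h$ with a uniformly random shift. Form one line from each nonempty cell.

The expected number of lines is at most $1+\Lambda/h$. The distance from $\ln p_j$ to the next grid point above it is uniform on $[0,h]$. Thus the expectation of $E(\Pi)$ is at most $W(e^h-1-h)/h\le Wu^2/(2h)$. Using $1/\ln(1+u)\le1/u+1/2$, we obtain

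$$\Phi(t)\le t+\frac{2t\Lambda}{h}\le t+t\Lambda+\sqrt{2t\Lambda W}.$$

Substitution in (12) gives the result. □

Under the assumptions of Theorem 1, $\Lambda=O(1)$ and $W=O(N)$. Part i) follows, and the proof of the theorem is complete.

## 5 Worst-Case Examples

The results of this section need no complexity assumption. We take $F_1=0$ and, by rescaling demands, $A=1$. The leading term in Proposition 3 is then $F_2\sqrt{2\Lambda W}$.

We consider three further quantities from Palekar and Raman (1993).

- $Z(MLD)$ is the cost returned by their algorithm **MultilineDesign**. It starts from an optimal sequential design with as many lines as possible. It then tries to split individual lines, and to transfer sets of products between two lines so as to save machines on those two.
- $LB2$ is their demand splitting bound. As in the proof of their Proposition 2, we take it to be the least cost of a sequential design in which the unused capacity of each line is passed on to the next.
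- $LB3$ is their Lagrangean bound from dualizing the assignment constraints. For $F_1=0$ and $A=1$, it is

$$LB3=\max_{\mathbf u}\ \sum_iu_i+\sum_j\ \min_{S\subseteq\{i:\,p_i\le p_j\}}\left(F_2\Bigl\lceil p_j\sum_{i\in S}d_i\Bigr\rceil-\sum_{i\in S}u_i\right).\tag{13}$$

**Proposition 4.** *Let $F_1=0$ and $\Lambda_0>0$. For each of the following statements, there is a sequence of instances satisfying it in which $N\to\infty$, $\Lambda\to\Lambda_0$, and $p_jd_j\to1$ uniformly in $j$.*

*i) $Z(MLD)=Z^S$, and $Z^S-Z^*=(1-o(1))\,F_2\sqrt{2\Lambda W}$.*

*ii) Both $Z^*-LB1$ and $Z^*-LB2$ equal $(1-o(1))\,F_2\sqrt{2\Lambda W}$.*

*iii) $Z^*-LB3\ge(\frac12-o(1))\,F_2\sqrt{2\Lambda W}$.*

PROOF: For i) and ii), let $N$ be a large fourth power. Take $b=N^{1/4}$ for i) and $b=1$ for ii). Put

$$\zeta=\sqrt{2\Lambda_0/N},\qquad \omega=1-b\zeta,\qquad \delta=\frac{\zeta^2}{2\omega^2},\qquad p_j=(1+\delta)^{N-j}.$$

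Choose the demands so that $p_jd_j=\omega$ when $b$ divides $j$, and $p_jd_j=1$ otherwise. Then $\omega\to1$, $\Lambda\to\Lambda_0$, and

$$N-W=N\zeta\sim\sqrt{2\Lambda W}.$$

Among $y+1$ consecutive products, at most $(y+b)/b$ have indices divisible by $b$. Before rounding, a line holding these products therefore needs at least

$$y+1-(y+b)\zeta+\omega\delta\,\frac{y(y+1)}2\tag{14}$$

machines. We have $y\zeta-\omega\delta y^2/2\le\zeta^2/(2\omega\delta)=\omega$. Hence (14) exceeds $y$ when $y\ge1$, and it equals $\omega>0$ when $y=0$. Every sequential line needs at least one machine per product, so $Z^S=F_2N$.

*Part i).* Give each product with $p_jd_j=1$ its own line, and apply Proposition 3 to the remaining $N^{3/4}$ products. This shows that

$$F_2W\le Z^*\le F_2\bigl(W+O(N^{3/8})\bigr),$$

which gives the stated difference.

**MultilineDesign** starts with every product on its own line. These lines cannot be split. No transfer between two of them saves a machine, because $2\omega>1$. Hence $Z(MLD)=Z^S$.

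*Part ii).* Here $p_jd_j=\omega$ for all $j$, so any $y+1$ products need at least as many machines as $y+1$ consecutive ones. Thus $Z^*=F_2N$, while $LB1=F_2W$.

To bound $LB2$, open a line for every product and pass on the unused capacity $R_j$, where $0\le R_j<1/p_j$ and $R_0=0$. The number of machines is

$$\sum_jp_j(d_j-R_{j-1}+R_j)=W+\sum_{j<N}R_j(p_j-p_{j+1})+R_Np_N\le W+\Lambda+1.$$

Hence $F_2W\le LB2\le F_2(W+\Lambda+1)$.

*Part iii).* For a large integer $t$, take $K=\lceil\Lambda_0t\rceil$ classes of $2t-1$ identical products. Class $k$ has processing time $(1-1/t)^k$, and every product has $p_jd_j=1-1/t$. Then $\Lambda\to\Lambda_0$ and $\sqrt{2\Lambda W}\sim2K$.

On a line slower than its own class, a product occupies at least one full machine. A line with $n$ products, $y$ of them from its slowest class, thus needs at least $n-\lfloor y/t\rfloor$ machines. Each class can contribute at most 1 to the sum of the terms $\lfloor y/t\rfloor$. Hence $Z^*\ge F_2(N-K)$.

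Arrange each class in a cycle, and let $S_j$ consist of the $t$ cyclically consecutive products starting at $j$. The set $S_j$ needs exactly $t-1$ machines, and each product lies in $t$ of these sets. Comparing with both $S=\emptyset$ and $S=S_j$, we see that the $j$th minimum in (13) is at most

$$\frac1t\Bigl(F_2(t-1)-\sum_{i\in S_j}u_i\Bigr).$$

On summing over $j$, the multipliers cancel, and $LB3\le F_2(N-N/t)$. Therefore $Z^*-LB3\ge F_2K(1-1/t)$. □

## 6 Conclusion

This paper examines multiline design with no demand splitting when costs are fixed and processing times and demands lie in fixed intervals of positive length. The best sequential design is within $O(\sqrt N)$ of the optimum. Unless P = NP, no polynomial time heuristic or lower bound achieves a smaller exponent, however similar the products are. The reduction shows that the difficulty persists when products are effectively divisible. For zero line cost, the improvement steps of **MultilineDesign** do not reduce even the leading constant of the worst-case error.

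Three questions remain. We have not determined whether error $o(\sqrt N)$ is attainable in polynomial time; under the Exponential Time Hypothesis, at most a polylogarithmic factor is at stake. The constant in Proposition 3 is shown to be exact only for $F_1=0$. Finally, our hard instances use a growing number of distinct demands, so the lower bound does not cover demands restricted to a fixed finite set.
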